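# Line drawings of length $n(\log n)^{1/4+o(1)}$ are necessary and sufficient to fool every image classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gifford proved that, for any classifier of $n$-by-$n$ images, most images in every class but one can be reclassified by changing $O(n)$ pixels. They interpreted this as a fact about line drawings. We ask what happens when the changed pixels really must lie on a drawing. We show that a single stroke of length $n(\log n)^{1/4+o(1)}$ always suffices, and we construct a classifier for which this length is needed even if $n^{1/4}$ strokes are allowed. It follows that the largest standard deviation of a 1-Lipschitz function on the planar lamplighter graph is $n(\log n)^{1/4+o(1)}$, below the bound $n\sqrt{\log n}$ given by the spectral gap.

## 1 Introduction

A line across an $n$-by-$n$ image covers about $n$ pixels. By a theorem of Dai and Gifford [5], this is also the number of pixel changes that no classifier can withstand. They connect the two facts by suggesting that their bound expresses the saliency of line drawings.

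Their theorem, however, says nothing about where the changed pixels are, and a curve through $n$ scattered pixels may need length $n^{3/2}$. A classifier might therefore ignore short drawings while remaining sensitive to scattered changes. How long must a drawing be before no classifier can ignore it?

We determine this length up to a factor $(\log n)^{o(1)}$. It is $n(\log n)^{1/4}$, for every number of channels and every bit depth. Like the bound in [5], our upper bound holds for arbitrarily small classes.

### 1.1 Related work

Classifier-independent limits on robustness are usually derived from concentration of measure in a norm or in Hamming distance [5,6,12]. These distances do not see the arrangement of the pixels. Attacks by scratches and strokes have been studied experimentally on particular networks [7,8].

The length of a tour through the pixels where two binary images differ is essentially the word metric of the lamplighter group $\mathbb Z_2\wr\mathbb Z_n^2$; see [2] for recent work on its geometry. Peres and Revelle [14] showed that its relaxation time has order $n^2\log n$. Through the Poincaré inequality, this gives strokes of length $O(n\sqrt{\log n})$ for binary images, the best bound we can extract from the literature. Their estimate is sharp, so improving the bound requires more than the spectral gap.

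Our robust classifier uses a version of the quadratic statistic that Chatterjee and Zeitouni [4], following Lacoin [10], use to detect a path hidden in noise. Their path is independent of the noise. Our adversary chooses both the path and the signs of the changes after seeing the image. To control this choice we use chaining over inscribed polygons, as in Leighton and Shor [11], and we charge bending to excess length, as in Jones [9].

Section 2 states the results, Section 3 interprets them, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Results

### 2.1 Preliminaries

Following [5], $\mathcal I_{n,h,b}$ is the set of $n$-by-$n$ images with $h$ channels, each taking one of $2^b$ equally spaced values from $0$ to $1$. A classifier maps $\mathcal I_{n,h,b}$ to a finite set of labels, and its classes are the preimages of the labels. A class is *interesting* if it is nonempty and contains at most half of all images.

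We place the pixels at the *sites* $\{\frac12,\dots,n-\frac12\}^2\subset[0,n)^2$.

**Definition 1.** A *stroke* is a rectifiable curve in the plane. A *line drawing* is a collection of at most $n^{1/4}$ strokes, and its length is the sum of their lengths.

**Definition 2.** An image is *robust to strokes of length $\Lambda$* if its label cannot be changed by altering only pixels whose sites lie on one stroke of length at most $\Lambda$. A class is *$r$-robust* if at least a fraction $r$ of its images are robust. Robustness to line drawings is defined in the same way.

Throughout, $k=\lfloor\frac12\log_2n\rfloor$. We fix a smooth radial probability density $\phi$ supported in the unit disc, and put $\phi_s=s^{-2}\phi(\cdot/s)$.

### 2.2 One short stroke fools every classifier

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $n\ge2$, $h,b\ge1$ and $r\in(0,1)$, no interesting class in $\mathcal I_{n,h,b}$ is $r$-robust to strokes of length*
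$$C_\epsilon\log(2/r)\,n(\log n)^{1/4+\epsilon}.$$

*Proof sketch.* By Theorem 3 below, the length of the shortest stroke that takes an image into a given set is concentrated. Any set can be covered by disjoint subcubes in which it has constant density, so concentration gives expansion even for very small sets. If most of a class were robust, its robust part would expand to a set larger than the class. See Appendix A.1. ∎

#### The exponent 1/4 cannot be lowered

The robust classifier of [5] thresholds total brightness. Ours subtracts a small multiple of a quadratic statistic, which grows when brightness is added along a curve.

> **Algorithm 1: A classifier that resists line drawings**
>
> 1. For each site $p$, let $x_p=1$ if the first channel exceeds $1/2$, and $x_p=-1$ otherwise. Regard $x$ as the measure with mass $x_p$ at $p$.
> 2. Compute $W(x)=\sum_{j=1}^kW_j(x)$, where $W_j(x)=2^j\int_{\mathbb R^2}(\phi_{2^j}*x)^2$.
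> 3. Compute $H(x)=\sum_px_p-k^{-3/4}W(x)$.
> 4. Return $0$ if $H(x)$ is strictly below the median of $H$ over all images, and $1$ otherwise.

**Theorem 2.** *There is an absolute constant $C$ such that, as $n\to\infty$, class $0$ of Algorithm 1 is interesting and is $(1-o(1))$-robust to line drawings of length $n(\log n)^{1/4}/(\log\log n)^C$.*

*Proof sketch.* Adding brightness at rate $\rho$ along a curve gains $\rho$ per unit length and incurs a penalty of about $k^{1/4}\rho^2$. The net gain is at most about $k^{-1/4}$. The adversary can also steer the curve to exploit the cross term between image and perturbation. A chaining argument shows that this gains essentially no more. Since $H$ fluctuates by about $n$, the result follows. See Appendix A.2. ∎

**Corollary 1.** *Fix $r\in(0,1)$. The supremum of the lengths $\Lambda$ for which some interesting class is $r$-robust to strokes of length $\Lambda$ is $n(\log n)^{1/4+o(1)}$, uniformly in $h$ and $b$. The same holds for line drawings.*

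#### Stroke length concentrates better than the spectral gap predicts

**Definition 3.** A *pen function* is a real function $F(x,z)$ of an image $x$ and a point $z\in\mathbb R^2$ with two properties. It is 1-Lipschitz in $z$, and for each site $p$ the value $F(x,p)$ does not depend on the pixel at $p$.

The main example is the distance that a pen starting at $z$ must travel to turn $x$ into a member of a given set.

**Theorem 3.** *Suppose the pixels of $x$ are independent, with arbitrary distributions. For every $\epsilon>0$, $n\ge2$, pen function $F$ and $z\in[0,n]^2$,*
$$\operatorname{Var}F(x,z)\le C_\epsilon\, n^2(\log n)^{1/2+2\epsilon}.$$

*Proof sketch.* We give each square a potential that combines the variance of $F$ with its mean spatial gradient. We show that the largest potential grows by at most $1/k$ from one scale to the next.

The change in variance is a correlation between $\nabla F$ and the noise in the image. We split it into a part along the mean gradient and a remainder. A large part along the gradient would push some smaller square above the largest potential, once we reweight the image. Reweighting creates a new error of the same kind, so we repeat the argument with weights of increasing polynomial degree. The remainder is small enough to be absorbed by the convexity of the potential. See Appendix A.3. ∎

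The largest variance of a 1-Lipschitz function on a graph, under the uniform measure, is called its spread constant [1].

**Corollary 2.** *The spread constant of $\mathbb Z_2\wr\mathbb Z_n^2$, with its standard generators, is $n^2(\log n)^{1/2+o(1)}$.*

### 2.3 Summary of bounds

**Table 1.** The largest perturbation size to which an interesting class can be $r$-robust, for fixed $r$, $h$ and $b$.

| Perturbation | Upper bound | Lower bound |
|---|---|---|
| Arbitrary set of pixels [5] | $O(n)$ | $\Omega(n)$ |
| One stroke, or a line drawing | $n(\log n)^{1/4+o(1)}$ | $n(\log n)^{1/4}/(\log\log n)^{C}$ |

## 3 Sensitivity to line drawings is universal, at a small extra cost

Dai and Gifford apply their bound to a person who labels images and leaves at least half of them unlabelled. Theorem 1 applies to this person too. For most of the images that the person labels, the label can be removed by retouching a single curve, whose length exceeds the width of the image by a factor of only $(\log n)^{1/4+o(1)}$.

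Theorem 2 shows that such a conclusion does not follow from counting pixels. Most images in class $0$ of Algorithm 1 can be reclassified by $O(n)$ pixel changes, but not by any drawing of length $O(n)$.

The stroke in Theorem 1 depends on the image. Pixels on it may receive any values or be left alone, so it need not look like a solid line. Also, "most" refers to the uniform measure on the class, and the results are asymptotic in $n$.

## 4 Conclusion

Requiring a perturbation to lie on a drawing raises the universal limit on robustness by a factor $(\log n)^{1/4+o(1)}$. A quadratic threshold classifier attains this limit. We have not determined whether the $o(1)$ in the exponent can be removed.

## References

1. N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *GAFA* 8 (1998).
2. G. Antonelli, E. Caputo, N. Cavallucci, L. Nalon, A. Naor, P. Wald. Planar lamplighter is not of negative type. arXiv:2608.16706.
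3. S. Bobkov. Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance. *Statist. Probab. Lett.* 83 (2013).
4. S. Chatterjee, O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.
5. Z. Dai, D. K. Gifford. Image classifiers can not be made robust to small perturbations. arXiv:2112.04033.
6. A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS* 2018.
7. A. Gupta, A. Pandya, P. Lin, C. Adami, E. Dolson. STROKE: Simple sparse structural occlusions for black-box adversarial attacks. arXiv:2610.32932.
8. M. Jere et al. Scratch that! An evolution-based adversarial attack against neural networks. arXiv:1912.02316.
9. P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102 (1990).
10. H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* 294 (2010).
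11. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9 (1989).
12. S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI* 2019.
13. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
14. Y. Peres, D. Revelle. Mixing times for random walks on finite lamplighter groups. arXiv:math/0404190.
15. E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

## A Proofs of Statements

We may assume that $n$ is large. **We write $X\lesssim Y$ for $X\le C(\log k)^CY$.** In A.3, constants may depend on $\epsilon$. An unadorned $\|\cdot\|$ is the $L^2$ norm of a random variable, and $\|\cdot\|_2$ refers to Lebesgue measure. Other notation is local to each subsection.

### A.1 Proof of Theorem 1

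For a nonempty set $S$ of images, let $F_S(x,z)$ be the minimum, over $y\in S$, of the length of a curve that starts at $z$ and visits every site where $x$ and $y$ differ. This is a pen function. Let $V$ be the bound in Theorem 3, and put
$$S^+=\{x:F_S(x,0)\le5\sqrt V\}.$$
If $S$ has probability at least $1/8$ under a product measure, then $EF_S(x,0)\le\sqrt{8V}$. By Chebyshev's inequality, $S^+$ then has probability at least $3/4$.

Under the uniform measure we claim that
$$\Pr(S^+)\ge\min(3/4,\,3\Pr(S)).$$
We may assume that $\Pr(S)<1/8$. Reveal the bits of the image one at a time, and stop if the conditional probability of $S$ reaches $1/8$. At that moment it is less than $1/4$. The subcubes at which we stop are disjoint, cover $S$, and carry product measures. In each of them $S^+$ has density at least $3/4$, which proves the claim.

Now let $S$ be the robust part of an $r$-robust interesting class. Apply the claim $t=1+\lceil\log_3(1/r)\rceil$ times. The resulting set is larger than the class. Each of its members differs from a robust image only on $t$ curves of length at most $5\sqrt V$ starting at the origin, and hence on one stroke of length at most $10t\sqrt V$. So the class cannot be $r$-robust to strokes of that length. ∎

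### A.2 Proof of Theorem 2

The signs $x_p$ are independent and uniform. Fix $\Lambda\ge n$. All drawings below have length at most $\Lambda$, and by projection we may assume they lie in $[0,n]^2$. Let $A$ be the power of two in $[\sqrt k,2\sqrt k)$. For $1\le j\le k$ write $s=2^j$ and $w_j=s\,\phi_s*x$.

#### Properties of a typical image

**Lemma 1.** *With probability $1-o(1)$, for every $j\le k$ there is a set $\mathcal B_j\subset\mathbb R^2$ with the following properties.*

*(a) The function $U_j=\phi_s*(1_{\mathcal B_j^c}w_j)$ satisfies*
$$|\operatorname{avg}_IU_j|+s|\operatorname{avg}_I\nabla U_j|\lesssim\min(1,\sqrt{s/|I|})\tag{1}$$
*for every segment $I$ of length at most $As$, including single points.*

*(b) For every drawing, the integral of $w_j^2$ over the points of $\mathcal B_j$ within distance $s$ of the drawing is at most $Cs\Lambda/k^2$.*

*Proof.* Partition the plane into squares $D$ of side $As$, and put $U_D=\phi_s*(1_Dw_j)$. Let $\lambda_D$ be the larger of $\sup_D|w_j|$ and the best constant with which $U_D$ satisfies (1).

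The coefficient of $x_p$ in $s^l\nabla^lU_D(z)$, or in $s^l\nabla^lw_j(z)$, is at most $C_l/s$ and vanishes unless $|z-p|\le2s$. For a fixed $I$, the averages in (1) for $U_D$ are therefore Rademacher sums of variance at most $C\min(1,s/|I|)$.

By the Sobolev and Khintchine inequalities, the suprema of $|w_j|$ and of $s^l|\nabla^lU_D|$, $l\le2$, over a square of side $s$ have uniform Gaussian tails. Given these suprema, it suffices to check the $k^C$ relevant segments whose endpoints lie on a grid of mesh $s/A$. Hence
$$\Pr(\lambda_D>t)\le k^Ce^{-ct^2}.$$

Call $D$ *bad* if $\lambda_D>\log k$, and let $\mathcal B_j$ be the union of the bad squares. A segment of length at most $As$ meets the supports of boundedly many $U_D$, so (a) holds.

For (b), group the squares into tiles of $k^3\times k^3$ squares. The $s$-neighbourhood of a drawing is covered by $N=\lceil C\Lambda/(k^3s)\rceil$ tiles. Such a cover is specified by at most $n^{1/4}$ starting tiles and by walks of total length at most $N$. Since $N\ge\sqrt n/k^3$, there are at most $e^{CN}$ covers.

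For a small constant $c'$ we have $E\exp(c'\lambda_D^21_{D\text{ bad}})\le1+k^{-6}$. The squares split into four classes, within each of which the $\lambda_D$ are independent. Hölder's inequality gives $E\exp(\frac{c'}4\sum_{D\text{ bad}}\lambda_D^2)\le e^N$ for the sum over any one cover. So, with probability at least $1-e^{-N}$, this sum is at most $CN$ for every cover. Multiplying by $(As)^2$ gives (b), and we take a union bound over $j$. ∎

#### Integrals along an arbitrary curve

**Lemma 2.** *Let $\gamma$ be a finite family of unit-speed curves whose lengths are multiples of $2^{l^*}$ and sum to at most $2\Lambda$. Let $\Delta$ be the length lost on replacing $\gamma$ by its inscribed polygon with time step $2^{l^*}$. Let $\mathcal J$ be a set of at most $A$ indices $j$ with $2^jA\le2^{l^*}$. If (1) holds, then every function $\rho$ of time satisfies*
$$\sum_{j\in\mathcal J}\Big|\int\rho(t)\,U_j(\gamma(t))\,dt\Big|\lesssim\|\rho\|_2\sqrt{A(\Lambda+A\Delta)}.$$

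*Proof.* For each integer $l\le l^*$, cut time into intervals of length $2^l$. On these intervals let $\rho_l$ be the average of $\rho$ and $\gamma_l$ the linear interpolation of $\gamma$. Put $\alpha_l=\|\rho_{l-1}-\rho_l\|_2$ and $\beta_l=\|\dot\gamma_{l-1}-\dot\gamma_l\|_2$. By orthogonality,
$$\sum_l\alpha_l^2\le\|\rho\|_2^2,\qquad\sum_l\beta_l^2=\int(1-|\dot\gamma_{l^*}|^2)\le2\Delta.$$
Call an interval *slow* if $|\dot\gamma_l|<1/2$ on it. For each $l$, the slow intervals have total length at most $2\Delta$.

Fix $j$, and write $U=U_j$ and $T_l=\int\rho_lU(\gamma_l)$. The integral we want is the limit of $T_l$ as $l\to-\infty$. At $l_j=j+\log_2A$, inequality (1) gives
$$|T_{l_j}|\lesssim\|\rho\|_2(\sqrt{\Lambda/A}+\sqrt\Delta).\tag{2}$$
For $l\le l_j$,
$$T_{l-1}-T_l=\int(\rho_{l-1}-\rho_l)U(\gamma_{l-1})+\int\rho_l\,[U(\gamma_{l-1})-U(\gamma_l)].$$
On each interval of length $2^l$, the function $\rho_{l-1}-\rho_l$ has mean zero and $U(\gamma_{l-1})$ has oscillation $\lesssim\min(1,2^{l-j})$. This controls the first integral.

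On the same interval, $\gamma_{l-1}-\gamma_l$ is a tent function with slope $\eta=|\dot\gamma_{l-1}-\dot\gamma_l|$. The average of the bracket is always $\lesssim1$. We claim that it is $\lesssim2^{(l-j)/2}\eta$ if the interval is not slow. For $l\le j$ this follows from $|\nabla U|\lesssim1/s$. For $l>j$ and $\eta>1/4$ it follows from $|U|\lesssim1$.

In the remaining case, interpolate linearly between $\gamma_l$ and $\gamma_{l-1}$. On each half of the interval, every intermediate curve is straight, with speed in $[1/4,1]$. By (1), the time integral of $\nabla U$ over any part of such a half is $\lesssim2^{(l-j)/2}$. Integrating by parts against the tent proves the claim. Thus
$$|T_{l-1}-T_l|\lesssim\min(1,2^{l-j})\,\alpha_l\sqrt\Lambda+\|\rho\|_2\big(2^{(l-j)/2}\beta_l+1_{l>j}\sqrt\Delta\big).\tag{3}$$
Sum (2) and (3), first over $j\in\mathcal J$ with $l-j$ fixed, using Cauchy–Schwarz, and then over $l-j\le\log_2A$. The result is $\lesssim\|\rho\|_2(\sqrt{A\Lambda}+A\sqrt\Delta)$. ∎

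#### Proving Theorem 2

Let $x$ satisfy Lemma 1, and let $x+\sigma$ be a sign array that differs from $x$ only on a drawing $\Gamma$. Then $\sum_p|\sigma_p|\le4\Lambda$, and
$$H(x+\sigma)-H(x)=\sum_p\sigma_p-k^{-3/4}W(\sigma)-2k^{-3/4}\sum_j\int w_j\,(\phi_{2^j}*\sigma).\tag{4}$$
The $s$-neighbourhood of $\Gamma$ has area at most $Cs\Lambda$. Hence $(\sum\sigma_p)^2=(\int\phi_s*\sigma)^2\le C\Lambda W_j(\sigma)$ for each $j$, and
$$\Big|\sum_p\sigma_p\Big|\le C\sqrt{\Lambda W(\sigma)/k}.$$
By Lemma 1(b) and Cauchy–Schwarz, the sets $\mathcal B_j$ contribute at most $C\sqrt{\Lambda W(\sigma)/k}$ to the last sum in (4). The rest of that sum is $\sum_j\int U_j\,d\sigma$.

Divide the indices into stages $\mathcal J_t=(tA,(t+1)A]\cap[1,k]$, $t\ge0$. There are at most $A$ stages. The first three contribute $\lesssim A\Lambda$, since $|U_j|\lesssim1$. For $t\ge3$, choose $i\in\mathcal J_{t-2}$ with
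$$AW_i(\sigma)\le\sum_{j\in\mathcal J_{t-2}}W_j(\sigma).$$

Let $\ell(r)\le\Lambda$ be the least length of a line drawing whose closed $r$-neighbourhood contains $\Gamma$. Take a minimizer for $r=2^i$, and prolong each of its strokes to a positive multiple of $2^{l^*}$, where $l^*=(t+2)A-1$. Call the result $\gamma$. The added length is at most $n^{1/4}2^{l^*}\le n^{4/5}$.

The inscribed polygon of $\gamma$ has $\Gamma$ in its $2^{l^*+1}$-neighbourhood. So its length loss satisfies
$$\Delta_t\le\ell(2^{(t-2)A})-\ell(2^{(t+2)A})+n^{4/5},\qquad\text{and hence}\qquad\sum_t\Delta_t\le5\Lambda.$$

The density $\phi_{2^i}*\sigma$ is supported within distance $2^{i+1}$ of $\gamma$. Cut $\gamma$ into arcs of length $2^i$, and assign each point of the support to a nearest arc. Spread the signed mass assigned to each arc uniformly along it, and let $\rho$ be the resulting density in time.

Each arc receives an area of at most $C4^i$, so $\|\rho\|_2^2\le CW_i(\sigma)$. No mass has moved further than $C2^i$, so for $j\in\mathcal J_t$,
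$$\Big|\int U_j\,d\sigma-\int\rho\,U_j(\gamma)\Big|\lesssim2^{-A}\Lambda.$$
Apply Lemma 2 in each stage, and Cauchy–Schwarz over the stages. This gives
$$\sum_j\Big|\int U_j\,d\sigma\Big|\lesssim A\Lambda+\sqrt{A\Lambda W(\sigma)}.$$
Substituting in (4) and maximizing over $W(\sigma)\ge0$, we obtain
$$H(x+\sigma)-H(x)\lesssim k^{-1/4}\Lambda.$$
This is $o(n)$ for the length in the theorem, if its constant $C$ is large enough.

Finally, the coefficient of $x_px_{p'}$ in $W$ is at most $C/(1+|p-p'|)$, so $\operatorname{Var}W\le Cn^2k$. Thus $(H-EH)/n$ converges in law to a standard normal variable. Class $0$ has probability at most $1/2$, tending to $1/2$. Only a fraction $o(1)$ of images have $H$ within $o(n)$ of the median or violate Lemma 1. All other images of class $0$ are robust. ∎

### A.3 Proof of Theorem 3

Assume $\epsilon<1/4$, and set
$$\mu=k^{-1/4-\epsilon},\qquad R=\lceil e^{\log^2k}\rceil,\qquad m=\lceil4/\epsilon\rceil.$$
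A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(k^CR^{-1/C})$. Such a quantity is smaller than every fixed power of $1/k$. We write $F(z)$ for the random variable $F(x,z)$, and $E_B$ for expectation over the pixels in $B$. Squares are half-open and axis-parallel.

#### A crude bound

**Lemma 3.** *Let $B$ be a square of side $s\le n$, and let $z$ be within distance $2s$ of $B$. For all values of the pixels outside $B$,*
$$\big(E_B|F(z)-E_BF(z)|^4\big)^{1/4}\le Cks.$$

*Proof.* Let $\tau(s)$ be the least number such that $E_Be^{\lambda(F(z)-E_BF(z))}\le e^{\lambda^2\tau(s)^2/2}$ for all $\lambda$, all squares $B$ of side $s$, all outside values and all $z\in\overline B$. By Hoeffding's lemma and Hölder's inequality, changing a random variable by at most $t$ pointwise changes its subgaussian constant by at most $t$.

If $s\le1$, then $B$ contains at most one site, and moving $z$ there shows that $\tau(s)\le2s$. In general, the centre of $B$ lies in the closures of all four quarters. Revealing the quarters in turn shows that $F$ at the centre has subgaussian constant at most $2\tau(s/2)$. Hence $\tau(s)\le2\tau(s/2)+s$, and $\tau(s)\le Cks$. ∎

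#### The potential of a block

*Blocks* are the squares obtained from $[0,n)^2$ by repeated subdivision into $R\times R$ equal parts, continued indefinitely. For a block $B$ of side $s$, fix the pixels outside $B$ and take the orthogonal Hoeffding decomposition
$$F(z)=E_BF(z)+\sum_TF_T^B(z).$$
Here $T$ runs over the nonempty sets of sites in $B$. The term $F_T^B$ depends only on the pixels in $T$, and has mean zero in each of them. Let $\pi T$ be the lexicographically first site of $T$, and define
$$A(B)=\frac1s\sum_T(\phi_{s/R}*F^B_T)(\pi T),\qquad Q(B)=E_BA(B)^2,\qquad v(B)=E_B\operatorname{avg}_B\nabla F,$$
$$\Phi(B)=\mu^2Q(B)+\psi(v(B)),\qquad\text{where }\psi(v)=|v|+|v|^2.$$
The quantities $Q(B)$, $v(B)$ and $\Phi(B)$ are functions of the pixels outside $B$, and $|v(B)|\le1$.

**Proposition 1.** *Let $P$ be a block and let $3\le c\le4$. If $\Phi(B)\le c$ for every block $B\subsetneq P$ and all outside values, then $\Phi(P)\le c+1/k$.*

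Lemmas 4–9 assume this hypothesis. Fix the pixels outside $P$, and write $F_T=F_T^P$ and $v=v(P)$. Let $s_0$ be the side of $P$. Its sub-blocks of side $s_j=s_0R^{-j}$ have *level* $j$. Only boundedly many levels will be used, so $\log(s_0/s_j)\lesssim1$.

Define $\sigma>0$ by $\mu^2\sigma^2=c-\psi(v)\in[1,4]$, and put
$$A_j=\frac1{s_0}\sum_T(\phi_{s_{j+1}}*F_T)(\pi T),\qquad X_j=\mu^2(\sigma^2-\|A_j\|^2).$$
Then $X_0=c-\Phi(P)$, so we must prove that $X_0\ge-1/k$. For $j\ge1$, with averages taken over the blocks $B$ of level $j$,
$$X_j=\operatorname{avg}E[c-\Phi(B)]+\operatorname{avg}E[\psi(v(B))-\psi(v)]+\mu^2\big(\operatorname{avg}EQ(B)-\|A_j\|^2\big).\tag{5}$$

All three terms are nonnegative. The first is so by hypothesis. The second is at least $\operatorname{avg}E|v(B)-v|^2$, because $\operatorname{avg}Ev(B)=v$. For the third, the identity $F^B_{T'}=\sum_{T\cap B=T'}F_T$ gives
$$\operatorname{avg}EQ(B)-\|A_j\|^2=\frac1{s_0^2}\sum_T\ \sum_{B:\,B\cap T\ne\emptyset,\ \pi T\notin B}\|(\phi_{s_{j+1}}*F_T)(\pi(T\cap B))\|^2.\tag{6}$$
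Thus $0\le X_j\le4$ for $j\ge1$. We will bound every error in terms of
$$X_j^*=1/k+\max_{1\le i\le j}X_i.$$

#### Moving the pen

**Lemma 4.** *The average of $\operatorname{Var}(\operatorname{avg}_B\nabla F)$ over the blocks of level $j$ is at most $CX^*_{j+1}$. Here the variance of a vector is the sum of the variances of its coordinates.*

*Proof.* Take a horizontal row $B_1,\dots,B_R$ of sub-blocks of $B$, of side $s=s_{j+1}$. Let $e_0,\dots,e_R$ be the averages of $F$ on their vertical edges, and let $v_t$ be the first coordinate of $v(B_t)$. If $T$ misses $B_t$, then the Hoeffding components satisfy $(e_t-e_{t-1})_T=s(v_t)_T$.

Telescope from each end of the row until a block meeting $T$ is reached, or across the whole row if there is none. This gives
$$\|(e_R-e_0)_T\|^2\le3Rs^2\sum_t\|(v_t)_T\|^2+3\sum_{t:\,B_t\cap T\ne\emptyset}\big(\|(e_{t-1})_T\|^2+\|(e_t)_T\|^2\big).$$
For either edge $e$ of $B_t$, Lemma 3 gives $\sum_{T\cap B_t\ne\emptyset}\|e_T\|^2=\|e-E_{B_t}e\|^2\le Ck^2s^2$. Summing over $T$, we get
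$$\operatorname{Var}\frac{e_R-e_0}{Rs}\le\frac3R\sum_t\operatorname{Var}v_t+\frac{Ck^2}R.$$
Average over rows and over $B$, argue in the same way for columns, and use (5). ∎

**Lemma 5.** *Let $z_P$ be the centre of $P$. For any points $z_T\in P$ and radii $r_T\in[s_j,s_1]$,*
$$\frac1{s_0^2}\sum_T\|(\phi_{r_T}*F_T)(z_T)-(\phi_{s_0/2}*F_T)(z_P)\|^2\lesssim X^*_{j+2}.$$

*Proof.* Increase the radius $r$ from $r_T$ to $s_0/2$ while moving the centre linearly from $z_T$ to $z_P$. The discs stay in the $s_1$-neighbourhood $P^+$ of $P$. The derivative in $r$ of the smoothed value is the integral of $\nabla F_T$ against a vector field. This field has $L^2$ norm at most $C/r$, and its gradient has $L^2$ norm at most $C/r^2$. So the difference equals $\int_{P^+}\Psi_T\cdot\nabla F_T$, where $\|\Psi_T\|_2\lesssim1$ and $\|\nabla\Psi_T\|_2\le C/s_j$.

Let $\Pi$ average over blocks of level $j+1$ inside $P$, and act as the identity outside $P$. Then $\|\Psi_T-\Pi\Psi_T\|_2\le C/R$. Since $\sum_T\|\nabla F_T(z)\|^2\le1$, the left side of the lemma is
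$$\lesssim s_0^{-2}\int_{P^+}\operatorname{Var}(\Pi\nabla F)+\mathrm{neg}.$$
Now use Lemma 4 and $|P^+\setminus P|\le Cs_0^2/R$. ∎

#### Comparison with white noise

We use Rio's inequality [15,3]. If $Y$ is a sum of independent centred variables $Y_l$, then it can be coupled with a standard normal $G$ so that
$$E(Y-\|Y\|G)^2\le C\|Y\|^{-2}\sum_l EY_l^4.$$
The independent coupling gives $2\|Y\|^2$. The better of the two therefore gives at most $C(\sum EY_l^4)^{1/2}$.

Fix a level $M\ge2$, and write $X^*=X^*_{M+4}$. The letter $D$ denotes a block of level $M$.

**Lemma 6.** *There are standard normal variables $G_D$, each determined by the pixels in $D$ and its own independent randomness, such that $\Xi=(s_M/s_0)\sum_DG_D$ satisfies*
$$Z_j:=\mu^2\|A_j-\sigma\Xi\|^2\lesssim X^*\qquad(0\le j\le M).$$

*Proof.* Call $T$ *small* if it lies in a single block of level $M+1$. Let $A'$ be the part of $A_M$ coming from the sets that are not small. Each such set contributes a term to (6) at level $M+1$. By (5) and Lemma 5, it follows that $\mu^2\|A'\|^2\lesssim X^*$. Put
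$$\tilde Y_D=\frac1{s_M}\sum_{\text{small }T\subset D}(\phi_{s_{M+1}}*F_T)(\pi T),$$
so that $A_M-A'=(s_M/s_0)\sum_D\tilde Y_D$. Then $\|\tilde Y_D\|^2\le EQ(D)$, and
$$\mu^2\operatorname{avg}\big(\sqrt{EQ(D)}-\|\tilde Y_D\|\big)^2\le\mu^2\big(\operatorname{avg}EQ(D)-\|A_M\|^2+\|A'\|^2\big)\lesssim X^*.$$
Since $\mu\sigma\ge1$ and $\psi$ is 3-Lipschitz on the unit disc,
$$\mu\big|\sqrt{EQ(D)}-\sigma\big|\le\mu^2|EQ(D)-\sigma^2|\le E[c-\Phi(D)]+3E|v(D)-v|.$$
We have $0\le c-\Phi(D)\le4$. So by (5), the mean square of the right side over $D$ is at most $CX_M$.

Define $Y_D$ like $\tilde Y_D$, but replace $\pi T$ by the centre of the level $M+1$ block containing $T$. Lemma 5 gives $\operatorname{avg}\|Y_D-\tilde Y_D\|^2\lesssim X^*$. Together these bounds give
$$\mu^2\operatorname{avg}(\|Y_D\|-\sigma)^2\lesssim X^*.$$

Now $Y_D$ is a sum of $R^2$ independent centred terms, one for each sub-block $B$ of level $M+1$. Each term is $s_M^{-1}$ times an average of $F(z)-E_BF(z)$ over nearby $z$ and over the pixels outside $B$. By Lemma 3, its $L^4$ norm is at most $Ck/R$. Rio's inequality supplies $G_D$ such that $Y_D-\|Y_D\|G_D$ has negligible norm.

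By independence over $D$, we conclude that $Z_M\lesssim X^*$. Lemma 5 gives $\|A_j-A_M\|^2\lesssim X^*$, which covers the other values of $j$. ∎

Let $\xi$ be white noise on $\mathbb R^2$ with $\xi(D)=s_MG_D$. Take its components orthogonal to all the indicators $1_D$ to be independent of everything else. Then $\Xi=\xi(P)/s_0$. For blocks of level at most $M$, the expectation $E_B$ now also averages over the noise in $B$.

#### Fields and traces

We use standard facts about Wiener chaos [13, Chapter 1]. A *field of degree $q$* is a family $g(y)$, $y\in\mathbb R^2$, in the $q$th chaos of $\xi$. All degrees below are at most $m$.

The Skorokhod integral $\delta(g)$ is the element of the next chaos obtained by treating $y$ as one more variable of the kernel and symmetrizing. It satisfies $\|\delta(g)\|^2\le(q+1)\int\|g(y)\|^2dy$. If $Y$ is a function of the noise outside $B$ and $\varphi$ is deterministic, then $\delta(Y1_B\varphi)=Y\xi(1_B\varphi)$. By hypercontractivity, the $L^t$ norm on the $q$th chaos is at most $t^{q/2}$ times the $L^2$ norm, for $t\ge2$.

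For a scalar field $g$ and a vector field $J$, define
$$\operatorname{Tr}_r(g)=\frac1{s_0^2}\int E\big[F(z)\,\delta(1_P\,g\,\phi_r(z-\cdot))\big]\,dz,\qquad\langle J,\nabla F\rangle=\operatorname{avg}_PE[J\cdot\nabla F].$$
For $r\le L\le s_0$, let $\Psi$ be the radial vector field with $\operatorname{div}\Psi=\phi_L-\phi_r$. It is supported in $|z|\le L$ and satisfies $|\Psi(z)|\le C/\max(|z|,r)$. So $\|\Psi\|_2\lesssim1$ for all the radii we use. Integration by parts gives
$$\operatorname{Tr}_r(g)-\operatorname{Tr}_L(g)=\frac1{s_0^2}\int E\big[\nabla F(z)\cdot\delta(1_P\,g\,\Psi(z-\cdot))\big]\,dz.\tag{7}$$
Take $L=s_0$, and bound $\operatorname{Tr}_{s_0}$ by Lemma 3. Cauchy–Schwarz then yields
$$|\operatorname{Tr}_r(g)|\le Ck\,(\operatorname{avg}_P\|g\|^2)^{1/2}.\tag{8}$$

A field is *stationary* if its kernel at $y$ is $G(y_1-y,\dots,y_q-y)$ for a symmetric function $G$. Then $\|g\|:=\|g(y)\|$ does not depend on $y$. Let $\hat g(\zeta_1,\dots,\zeta_q)$ be the Fourier transform of $G$, so that $\|g\|$ is a constant multiple of $\|\hat g\|_2$.

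Put $\zeta_0=-\zeta_1-\dots-\zeta_q$, and regard $\hat g$ as a function on $\{\zeta_0+\dots+\zeta_q=0\}$. Lebesgue measure on this space is invariant under permutations of the $q+1$ variables. Differentiation in $y$ multiplies $\hat g$ by $\mathrm i\zeta_0$. We use the following terms.

- $\mathcal S\hat g$ is the sum, over $l=0,\dots,q$, of $\hat g$ with $\zeta_0$ and $\zeta_l$ exchanged. It is symmetric in all $q+1$ variables. The field is *balanced* if $\mathcal S\hat g=0$.
- The field has *scales $(r,L)$* if $\|g\|\le k^C$, $\||\zeta|\hat g\|_2\le k^C/r$ and $\|\nabla\hat g\|_2\le k^CL$, where $\zeta=(\zeta_0,\dots,\zeta_q)$.
- For a deterministic kernel $K$, put $(K\star g)(z)=\delta(K(z-\cdot)g)$. This is stationary of degree $q+1$. Its transform is $\hat K(\zeta_0)\hat g(\zeta_1,\dots,\zeta_q)$, symmetrized in $\zeta_1,\dots,\zeta_{q+1}$.
- The *gradient part* and the *divergence-free part* of a stationary vector field are obtained by projecting its transform along $\zeta_0$ and perpendicular to $\zeta_0$.

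We also use an elementary *slab inequality*: the integral of $|f|^2$ over a slab of width $w$ is at most $2w\|f\|_2\|\nabla f\|_2$.

Let $\theta=v/|v|$, or any unit vector if $v=0$. Then $(1+2|v|)\theta$ is a subgradient of $\psi$ at $v$. Put
$$\nu=\frac{2\mu^2\sigma}{1+2|v|}\le4\mu,\qquad t_j=\operatorname{Tr}_{s_{j+1}}(1).$$
The next lemma uses the fact that the hypothesis holds for *all* outside values. This allows us to test it against random weights.

**Lemma 7.** *For $0\le j\le M-2$,*
$$2\mu^2\sigma(\sigma-t_j)=X_j+Z_j+\mathrm{neg}.\tag{9}$$
*If also $j\ge1$, and $g$ is stationary of positive degree with scales $(s_{j-1},s_0)$, then*
$$|\langle g\theta,\nabla F\rangle+\nu\operatorname{Tr}_{s_{j+1}}(g)|\lesssim\|g\|X^*+\mathrm{neg}.\tag{10}$$

*Proof.* Write $r=s_{j+1}$. For a block $B$ of level $j$, the construction of $\xi$ gives
$$t(B):=\frac1{s_j^2}\int E_B\big[F(z)\,\xi(1_B\phi_r(z-\cdot))\big]dz=\frac1{s_j^2}\sum_{D\subset B}\sum_{T\subset D}E_B\big[\xi(D)\operatorname{avg}_D(\phi_r*F_T^B)\big].$$
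Replace each average over $D$ by the value at $\pi T$. With the pixels outside $B$ fixed, this changes it in norm by at most $C(s_M/r)(\int\|\nabla F_T^B\|^2)^{1/2}$, where the integral is over the $r$-neighbourhood of $B$. Since $s_M/r\le1/R$, orthogonality gives
$$t(B)=E_B[A(B)\xi(B)]/s_j+O(1/R).$$
Hence $|t(B)|\le\sqrt{Q(B)}+\mathrm{neg}$, and $t_j=\operatorname{avg}Et(B)=E[A_j\Xi]+\mathrm{neg}$. Expanding $Z_j$ now gives (9).

For $j\ge1$ define
$$d(B)=2\mu^2\sigma(\sigma-t(B))-(1+2|v|)\,\theta\cdot(v(B)-v).$$
Then $|d(B)|\le C$. By convexity of $\psi$ and the inequality $t^2\ge2\sigma t-\sigma^2$,
$$d(B)\ge c-\Phi(B)-\mathrm{neg}\ge-\mathrm{neg}.$$
Its mean is the left side of (9). By Lemma 6 we therefore have $\operatorname{avg}E|d(B)|\lesssim X^*$.

Let $\bar g$ be the field equal to $\bar g_B=E_B\operatorname{avg}_Bg$ on each $B$. The variable $\bar g_B$ is centred and depends only on the noise outside $B$. Hence
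$$\operatorname{avg}E[\bar g_Bd(B)]=-(1+2|v|)\big(\langle\bar g\theta,\nabla F\rangle+\nu\operatorname{Tr}_r(\bar g)\big).$$
Apply Hölder's inequality with exponent $\log k$, and then hypercontractivity. The left side has absolute value $\lesssim\|g\|(X^*)^{1-1/\log k}$. This is $\lesssim\|g\|X^*$, since $X^*\ge1/k$.

It remains to compare $\bar g$ with $g$. For $y,y'\in B$ we have $\|g(y)-g(y')\|\le Cs_j\||\zeta|\hat g\|_2=\mathrm{neg}$. The expectation $E_B$ deletes the part of the kernel in which some variable lies in $B$. By the slab inequality, this part has squared norm at most $Cs_j\|G\|_2\|\nabla G\|_2=\mathrm{neg}$. Now (8) gives (10). ∎

**Lemma 8.** *Let $g$ be stationary of positive degree, with scales $(r,L')$ and $L'\le s_0$.*

*(a) If $g$ is balanced and $s_1\le L\le s_0$, then $|\operatorname{Tr}_L(g)|\le k^C(s_0L'/L^2+\sqrt{L/s_0})$.*

*(b) The divergence-free part $J$ of $g\theta$ satisfies $|\langle J,\nabla F\rangle|\le k^C(L'/s_0)^{1/4}$.*

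*Proof.* (a) For points $y_0,\dots,y_q$, let $G_l$ be the kernel of $g(y_l)$ evaluated at the other points. Balance means that $\sum_lG_l=0$. For deterministic $\varphi$, the kernel of $\delta(\varphi g)$ is therefore
$$\frac1{q+1}\sum_l(\varphi(y_l)-\varphi(y_0))G_l.$$
Since $\|\varphi-\varphi(\cdot+w)\|_2\le|w|\|\nabla\varphi\|_2$, we get $\|\delta(\varphi g)\|\le C\|\nabla\varphi\|_2\|\nabla\hat g\|_2$.

Let $\chi=\min(1,\operatorname{dist}(\cdot,P^c)/L)$. Take $\varphi=\chi\,\phi_L(z-\cdot)$, for which $\|\nabla\varphi\|_2\le C/L^2$. With Lemma 3, this gives $|\operatorname{Tr}_L(\chi g)|\le k^Cs_0L'/L^2$. Inequality (8) bounds $\operatorname{Tr}_L((1-\chi)g)$.

(b) Split $J$ at $|\zeta_0|=\kappa:=(s_0L')^{-1/2}$. By the slab inequality for $\hat g$, the low-frequency part has squared norm at most $k^C\kappa L'$.

The high-frequency part equals $\nabla^\perp f$ for a stationary field $f$ with $\|f\|\le k^C/\kappa$. For a smooth cutoff $\chi$ we have $\int\chi\nabla^\perp f\cdot\nabla F=-\int f\,\nabla^\perp\chi\cdot\nabla F$. Let $\chi\to1_P$ with $\int|\nabla\chi|\le Cs_0$. This bounds the high-frequency contribution by $C\|f\|/s_0$. ∎

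#### Constructing the weights

Fix $i\ge1$ and take $M=i+2m$. Put $r_q=s_{i+2q+1}$, $L_q=s_0R^{-4^{-q}}$ and $g_0=1$.

**Lemma 9.** *There are balanced stationary fields $g_1,\dots,g_m$ with the following properties. For $0\le q<m$, the field $g_{q+1}$ has degree $q+1$, scales $(r_q,L_q)$ and norm $\lesssim k^{-\epsilon(q+1)}$, and*
$$\big|\nu\operatorname{Tr}_{r_q}(g_q)-\nu\operatorname{Tr}_{L_q}(g_q)-\langle g_{q+1}\theta,\nabla F\rangle\big|\lesssim k^{-\epsilon}X^*.\tag{11}$$

*Proof.* Put $a=k^{-1/2}$. For $\zeta\in\mathbb R^2$ define
$$\omega(\zeta)=\frac{|\theta\cdot\zeta|}{|\zeta|},\qquad w_q(\zeta)=a+\min\Big(1,\ \omega(\zeta)+\frac a{L_q|\zeta|}\Big).$$
The function $w_q$ is even, is at least $a+\omega$, is nonincreasing in $q$, and is $(CL_q/a)$-Lipschitz. We construct the fields inductively. For $q\ge1$ we also maintain the bound
$$\|\Theta_q^{1/2}\hat g_q\|_2\lesssim\mu,\tag{12}$$
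where $\Theta_q$ is the second smallest of $w_{q-1}(\zeta_0),\dots,w_{q-1}(\zeta_q)$.

*Step 1: a kernel in the direction $\theta$.* Write $r=r_q$, $L=L_q$, $w=w_q$ and $u=\hat\phi_L-\hat\phi_r$. The field $\Psi$ in (7) has transform $-\mathrm i\zeta u/|\zeta|^2$. Define a real odd kernel $K$ by
$$\hat K(\zeta)=-\mathrm i\,u(\zeta)\frac{\theta\cdot\zeta}{(\theta\cdot\zeta)^2+a^2|\zeta|^2}.$$
We have $|u|\le C\min(L^2|\zeta|^2,1,(r|\zeta|)^{-2})$ and $|\nabla u|\le C\min(L^2|\zeta|,1/|\zeta|)$. Also $|\hat K|\le C|u|/(|\zeta|(a+\omega))$. Integration in polar coordinates gives
$$\|\hat K\|_2\lesssim a^{-1/2},\quad\|w^{1/2}\hat K\|_2\lesssim1,\quad\||\zeta|\hat K\|_2\le\frac C{ar},\quad\|\nabla\hat K\|_2\le\frac{CL}{a^2}.\tag{13}$$
The component of $\hat\Psi-\hat K\theta$ along $\zeta$ has absolute value
$$\frac{|u|}{|\zeta|}\cdot\frac{a^2}{\omega^2+a^2},\qquad\text{whose }L^2\text{ norm is }\lesssim a^{1/2}.\tag{14}$$

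*Step 2: restoring balance.* Put $f=\nu K\star g_q$, and define
$$\hat g_{q+1}=\hat f-\lambda_0\,\mathcal S\hat f,\qquad\lambda_l=\frac{w(\zeta_l)^{-1}}{\sum_{l'=0}^{q+1}w(\zeta_{l'})^{-1}}.$$
This defines a real stationary field. It is balanced because $\sum_l\lambda_l=1$. Its norm and scales follow from (13), the bound $\nu a^{-1/2}\le4k^{-\epsilon}$, and the fact that $\lambda_0$ is $(CL/a^2)$-Lipschitz.

If $q=0$, then $\mathcal S\hat f=0$ because $K$ is odd. In this case (12) for $g_1$ follows directly from (13).

Suppose $q\ge1$. Let $w_{\min}$ be the smallest of $w(\zeta_0),\dots,w(\zeta_{q+1})$. Both $w_{\min}$ and $\Theta_{q+1}$ are symmetric in all variables. So norms weighted by them can be estimated on the unsymmetrized function $\nu\hat K(\zeta_0)\hat g_q(\zeta_1,\dots,\zeta_q)$.

Regard $\Theta_q$ as a function of $\zeta_1,\dots,\zeta_q$. These are $q$ of the $q+1$ variables that define it, so $\min_{1\le l\le q}w(\zeta_l)\le\Theta_q$. Hence
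$$\Theta_{q+1}\le w(\zeta_0)+\Theta_q,\qquad w_{\min}\le w(\zeta_0)^{1/2}\,\Theta_q^{1/2}.$$
With (13), the first inequality proves (12) for $g_{q+1}$. Since $\omega(\zeta_0)\lambda_0\le w_{\min}$, the second gives
$$\|\omega(\zeta_0)(\hat f-\hat g_{q+1})\|_2\le C\nu\,\|w^{1/2}\hat K\|_2\,\|\Theta_q^{1/2}\hat g_q\|_2\lesssim\mu^2.\tag{15}$$

*Step 3: the error.* In (7), the points $z$ within distance $L$ of $\partial P$ contribute $\lesssim L/s_0=\mathrm{neg}$. At all other points, the Skorokhod integral equals $1_P(z)(\Psi\star g_q)(z)$. So the expression inside the absolute value in (11) is $\langle J,\nabla F\rangle+\mathrm{neg}$, where
$$J=\nu\Psi\star g_q-g_{q+1}\theta=\nu(\Psi-K\theta)\star g_q+(f-g_{q+1})\theta.$$
The divergence-free part of $J$ is that of $-g_{q+1}\theta$. It contributes a negligible amount by Lemma 8(b). By (14) and (15), the gradient part $J'$ satisfies
$$\|J'\|\lesssim\mu a^{1/2}+\mu^2\lesssim k^{-1/2-\epsilon}.$$

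The spatial derivative of $J'$ has norm at most $k^C/r$. We may therefore replace $J'$ by its averages over blocks of side $r/R$, with negligible error. These blocks have level at most $M$. Since $J'$ is centred, Lemma 4 gives
$$|\langle J',\nabla F\rangle|\lesssim k^{-1/2-\epsilon}\sqrt{X^*}\le k^{-\epsilon}X^*.$$
The last step uses $X^*\ge1/k$. ∎

#### Proving Proposition 1

Write $\approx$ for equality up to an error $\lesssim k^{-\epsilon}X^*$. Since $r_0=s_{i+1}$ and $L_0=s_1$, the case $q=0$ of (11) says that
$$\nu(t_i-t_0)\approx\langle g_1\theta,\nabla F\rangle.$$
For $1\le q<m$ we have $s_0L_{q-1}/L_q^2=R^{-2\cdot4^{-q}}$, so $\operatorname{Tr}_{L_q}(g_q)$ is negligible by Lemma 8(a). Apply (10) with $j=i+2q$, and then (11):
$$\langle g_q\theta,\nabla F\rangle\approx-\nu\operatorname{Tr}_{r_q}(g_q)\approx-\langle g_{q+1}\theta,\nabla F\rangle.$$
Finally, $|\langle g_m\theta,\nabla F\rangle|\le\|g_m\|\lesssim k^{-4}$. Hence $\nu(t_i-t_0)\approx0$, and (9) gives $X_0+Z_0\approx X_i+Z_i$. By Lemmas 5 and 6,
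$$|Z_0-Z_i|\le\mu\|A_0-A_i\|(\sqrt{Z_0}+\sqrt{Z_i})\lesssim\mu X^*.$$

Put $\ell=2m+4$. We have shown that, for large $n$,
$$|X_0-X_i|\le k^{-\epsilon/2}X^*_{i+\ell}\qquad\text{for }1\le i\le1+(m+1)\ell.\tag{16}$$
This inequality no longer involves the noise, which was chosen separately for each $i$.

If $X_0\ge0$ we are done. Otherwise (16) gives $X_i^*\le1/k+k^{-\epsilon/2}X^*_{i+\ell}$. Iterate this $m$ times, starting at $i=1+\ell$, and use $X_j^*\le5$. We get $X^*_{1+\ell}\le3/k$. Then (16) with $i=1$ gives
$$X_0\ge X_1-3k^{-1-\epsilon/2}\ge-1/k.\qquad∎$$

#### Proving Theorem 3

A block $B$ of side $s\le1$ contains at most one site. If it contains none, then $Q(B)=0$. If it contains the site $p$, then $(\phi_{s/R}*F)(p)$ is within $s/R$ of $F(p)$, which does not depend on the pixel at $p$. In both cases $Q(B)\le1$, so $\Phi(B)\le3$.

There are at most $k$ generations of larger blocks. By Proposition 1 and induction, $\Phi\le4$ for all blocks. In particular, $P=[0,n)^2$ has $\|A_0\|\le2/\mu$.

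By Lemma 5, the standard deviation of $(\phi_{n/2}*F)(z_P)$ is then at most $n(2/\mu+C(\log k)^C)$. For $z\in[0,n]^2$, this variable differs from $F(z)$ by at most $2n$. Hence $\operatorname{Var}F(z)\le Cn^2k^{1/2+2\epsilon}$. ∎

### A.4 Proof of Corollary 2

A vertex of the lamplighter graph consists of a binary image and a marked site. An edge either moves the mark one step on the torus or switches the marked pixel.

Let $f$ be 1-Lipschitz and fix a site $o$. Let $\ell(x,y;z)$ be the least length of a planar curve from $z$ to $o$ through the sites where $x$ and $y$ differ. Then
$$F(x,z)=\min_y\big(f(y,o)/3+\ell(x,y;z)\big)$$
is a pen function. The graph distance from $(x,o)$ to $(y,o)$ is at most $3\ell(x,y;o)+1$, so $|F(x,o)-f(x,o)/3|\le1$. Moving the mark changes $f$ by at most $2n$. Theorem 3 now gives the upper bound.

For the lower bound, let $f$ be the graph distance to the set of vertices whose image is a robust member of class $0$ in Theorem 2. The sites visited by a torus walk of length $t$ lie on one planar stroke of length $C(t+n)$, obtained by adding the boundary of the square. So $f$ vanishes on a fraction $1/2-o(1)$ of the vertices, and is at least $n(\log n)^{1/4-o(1)}$ on at least half of them. ∎
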